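# THE NUMBER OF FACETS LIFTED FROM A MINIMAL COVER OF A KNAPSACK POLYTOPE WITH A FIXED NUMBER OF GUB SETS OUTSIDE THE COVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Lee characterized the facets of a full-dimensional GUB (generalized upper bound) constrained knapsack polytope that arise by simultaneously lifting a minimal GUB cover inequality, when that inequality is a facet before lifting. The worst-case number of these facets is determined here to exponential order, for any fixed number $r$ of GUB sets outside the cover. If these sets contain at most $n$ variables in all and $r\ge3$, the maximum is $r^{n-o(n)}$. If their sizes are bounded by $n_1,\dots,n_r$, with positive limiting proportions, it equals $n!/(n_1!\cdots n_r!)$ up to a factor $2^{o(n)}$. A cover with two variables and polynomially bounded data suffice. For $r=2$ the maximum is exactly $2^{\min\{n_1,n_2\}}$. Lifting the sets sequentially yields at most $r!$ facets. For fixed $r\ge3$, the construction also shows that $(r+o(1))^n$ is the maximum number of facets of a GUB knapsack polytope with $r$ sets, and of a 0-1 polytope in $\mathbb R^n$ whose vertices have $r$ ones.

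**Key words.** GUB knapsack polytope, minimal GUB covers, simultaneous lifting, number of facets, 0-1 polytopes

**AMS subject classifications.** 90C10, 90C27, 52B05

## 1. Introduction.

Let an index set $N$ be partitioned into GUB sets $N_1,\dots,N_m$, let $b$ and $a_j$, $j\in N$, be positive integers, and put

$$\mathrm{GUBKP}\equiv\operatorname{conv}\Big\{x\in\{0,1\}^N:\ \sum_{j\in N}a_jx_j\ge b,\ \ \sum_{j\in N_i}x_j\le1\ \ \forall\, i\Big\}.$$

This polytope is assumed throughout to be full-dimensional. In each $N_i$, fix a *key index* $j(i)$ having the largest coefficient. Let $K=N_{r+1}\cup\dots\cup N_m$ and $\bar b=b-\sum_{i\le r}a_{j(i)}$. We call $K$ an *admissible cover* if $1\le\bar b\le\min_{j\in K}a_j$. In the terms of Sherali and Lee [13, Prop. 2.7], this says that $K$ is a minimal GUB cover and that $\sum_{j\in K}x_j\ge1$ is a facet when the key variables outside $K$ are fixed at one. A *lifted facet* is a facet of GUBKP of the form

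$$\sum_{j\in K}x_j+\sum_{j\notin K}\pi_jx_j\ \ge\ 1+\sum_{i\le r}\pi_{j(i)}.\tag{1}$$

Sherali and Lee [13] give two ways of obtaining such facets. Their sequential procedure lifts $N_1,\dots,N_r$ one set at a time, in polynomial time, and produces one facet for each of the $r!$ orders. Their simultaneous procedure, which extends that of Balas and Zemel [1], identifies all lifted facets with the vertices of a polyhedron. For fixed $r$, this polyhedron has only polynomially many constraints, so one might hope to refine the characterization into a short list of its vertices. Nemhauser and Vance [11] also study lifted cover facets under GUB constraints, and Hartvigsen and Zemel [9] treat the complexity of recognizing lifted inequalities for the ordinary knapsack polytope. Our question is how long the list can be.

The number of facets of general 0-1 polytopes is well studied. In dimension $n$ it is $O((n-2)!)$, by Fleiner, Kaibel, and Rote [7]. Bárány and Pór [2] found the first superexponential examples, Friedland [8] reached $(cn)^{n/2}$, and Castillo and Ferroni [5] recently obtained almost factorially many facets. These results put no limit on the number of ones in a vertex. When that number is fixed, the growth is only exponential, and the problem is to find its base. The closest work known to us is that of Tran and Ziegler [14] on vertices with two ones. They place the maximum for $d$-dimensional edge polytopes of connected graphs between $4^{\lfloor d/3\rfloor}$ and $2^d+d$. We know of no earlier determination of the base for any fixed $r\ge3$, with or without knapsack structure.

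Let $\Phi(n_1,\dots,n_r)$ be the largest number of facets lifted from one admissible cover, over all instances with $r$ sets outside the cover and $|N_i|\le n_i$ for $i\le r$. Let $\Psi(n_1,\dots,n_r)$ be the largest number of facets of a polytope GUBKP that has $r$ sets in total, with $|N_i|\le n_i$. Write $n=n_1+\dots+n_r$. Our main result is that, for fixed $r\ge3$ and $n_i/n\to\rho_i>0$,

$$\lim\frac{\ln\Phi(n_1,\dots,n_r)}n=\lim\frac{\ln\Psi(n_1,\dots,n_r)}n=H(\rho)\equiv-\sum_{i=1}^r\rho_i\ln\rho_i.\tag{2}$$

For example, with three sets outside the cover there can be $3^{n-o(n)}$ lifted facets, and never more than $3^n$. The sequential procedure finds at most six of them.

The upper bounds are derived in §2 by a volume argument. In §3, we show how to encode a system of equations in a GUB knapsack polytope, and how to prescribe selected facet coefficients without adding GUB sets. In §4, we construct a covering polyhedron with many vertices and combine it with these tools to prove (2). The case $r=2$, where (2) fails for $\Phi$, is solved exactly in §5.

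## 2. Upper bounds on the number of lifted facets.

For a function $\gamma$ and a finite set $S$, write $\gamma(S)=\sum_{j\in S}\gamma_j$. We use the complementation of Johnson and Padberg [10]. For $i\le r$, $t=j(i)$, and $s\in N_i-t$, put

$$\begin{aligned}z_t&=1-\sum_{j\in N_i}x_j,&w_t&=a_t,&\gamma_t&=\pi_t,\\ z_s&=x_s,&w_s&=a_t-a_s,&\gamma_s&=\pi_t-\pi_s.\end{aligned}\tag{3}$$

The vector $z$ is again binary with at most one 1 in each set, and $w\ge0$. The knapsack constraint becomes $\sum_{j\in K}a_jx_j\ge\bar b+wz$, and (1) becomes $x(K)\ge1+\gamma z$.

Let $\mu_h$ be the sum of the $h$ largest key coefficients in $K$, with $\mu_h=\mu_{m-r}$ for $h>m-r$. Let $\mathcal S$ consist of the sets $S\subseteq N-K$ that meet each $N_i$ at most once and satisfy $\bar b+w(S)\le\mu_{m-r}$. This family is closed under taking subsets, and by full-dimensionality it contains all singletons. Define

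$$f(\theta)=\min\{h:\mu_h\ge\bar b+\theta\}-1.$$

Then (1) is valid if and only if $\gamma$ belongs to

$$\Gamma\equiv\{\gamma:\ \gamma(S)\le f(w(S))\ \ \forall\, S\in\mathcal S\}.\tag{4}$$

The next statement is essentially Proposition 4.2 of [13], in these coordinates.

PROPOSITION 2.1. *The facets lifted from an admissible cover correspond bijectively to the vertices of $\Gamma$.*

*Proof.* Let $\gamma$ be a vertex. The points with $z=0$ and $x(K)=1$ are feasible and satisfy (1) with equality. An affine function vanishing on the face defined by (1) therefore has the form $\theta(x(K)-1)-\gamma'z$. Every constraint $S$ that is binding at $\gamma$ gives $\gamma'(S)=\theta\gamma(S)$. Hence $\gamma'=\theta\gamma$, and the face is a facet.

If $\gamma\in\Gamma$ is not a vertex, then (1) is the average of two nonproportional valid inequalities, so it is not a facet. Finally, different vectors $\gamma$ give nonproportional inequalities, since the coefficients on $K$ are fixed. □

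The following bound adapts the volume argument that Ziegler [15, §2.2] attributes to Bárány.

PROPOSITION 2.2. *Let $M=n!/(n_1!\cdots n_r!)$. Then $\Phi(n_1,\dots,n_r)\le M$ and $\Psi(n_1,\dots,n_r)\le M+n$.*

*Proof.* Since $M$ is nondecreasing in each $n_i$, we may assume $|N_i|=n_i$. At each vertex of $\Gamma$, choose $n$ linearly independent binding constraints. Their incidence vectors and the origin span a lattice simplex of volume at least $1/n!$. The interior of this simplex lies in the interior of the normal cone at the vertex, so the simplices have disjoint interiors. They all lie in $\{z\ge0:z(N_i)\le1\ \forall\, i\le r\}$, which has volume $1/(n_1!\cdots n_r!)$. This proves the first bound. The right-hand sides in (4) played no role.

If there are $r$ sets in total, (3) maps GUBKP to a polytope in the nonnegative orthant that contains the origin and all unit vectors. Exactly $n$ of its facets contain the origin. The others correspond to the vertices of a polyhedron of the form (4) with all right-hand sides equal to one, so there are at most $M$ of them. □

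Facets with integer coefficients, which include those found by the sequential procedure, obey another bound. It rests on the unit range of lifted coefficients familiar from [1] and [11].

PROPOSITION 2.3. *Let $|N_i|=n_i$ for $i\le r$. At most $2^{\,n-\max_in_i}$ facets lifted from an admissible cover have all $\pi_j$ integer.*

*Proof.* Let $\gamma$ be a vertex of $\Gamma$. We claim that

$$f(w_j)-1\le\gamma_j\le f(w_j)\qquad\forall\, j\notin K.\tag{5}$$

The upper bound is a constraint of (4). For the lower bound, take a binding constraint $S\ni j$, and put $h=f(w(S-j))$ and $h'=f(w_j)$. Then $\gamma_j\ge f(w(S))-h\ge0$, which suffices if $h'\le1$. Otherwise, $\bar b+w(S-j)>\mu_h$, and admissibility gives $w_j>\mu_{h'}-\bar b\ge\mu_{h'-1}$. Hence

$$\bar b+w(S)>\mu_h+\mu_{h'-1}\ge\mu_{h+h'-1}.$$

Thus $f(w(S))\ge h+h'-1$, and (5) follows.

Each coordinate occurs in some binding constraint, and no constraint contains two coordinates from one GUB set. The coordinates of a vertex in a largest set are therefore determined by the remaining coordinates. By (5), each remaining coordinate has at most two integer values. □

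## 3. GUB knapsack polytopes from additive systems.

In §§3 and 4, the integer $r\ge3$ is fixed. An *additive system* consists of a finite set $V$, partitioned into *parts* $V_1,\dots,V_r$, and an integer vector $\lambda(v)$ for each $v\in V$, called its *label*. The labels within each part must be distinct. A *tuple* is a set $J$ containing one element of each part, and it is a *solution* if $\lambda(J)=0$. The *polytope of the system* is the convex hull of the incidence vectors of its solutions.

Every affine function on this polytope has the form $J\mapsto\delta(J)$ for some $\delta\in\mathbb R^V$. We use the standard facet test. Suppose that $\delta(J)\ge0$ for all solutions, with strict inequality for at least one. Then $\delta$ defines a facet if every $\delta'$ that vanishes on the solutions where $\delta$ vanishes agrees, on all solutions, with a multiple of $\delta$.

We first aggregate the equations into one, a classical device (see Bradley [4]).

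PROPOSITION 3.1. *The labels of an additive system can be replaced by integers of absolute value at most $2|V|^r\max_v\|\lambda(v)\|_1$, distinct within each part, without changing the solutions.*

*Proof.* Consider the nonzero vectors $\lambda(J)$ for tuples $J$, and the differences of two labels in the same part. There are fewer than $2|V|^r$ of these. Choose the entries of a vector $\xi$ independently and uniformly from $\{1,\dots,2|V|^r\}$. Each of the vectors is orthogonal to $\xi$ with probability at most $1/(2|V|^r)$, so some $\xi$ is orthogonal to none of them. Use the labels $\xi\cdot\lambda(v)$. □

PROPOSITION 3.2. *Consider an additive system with $|V_i|\le n_i$ and with scalar labels of absolute value at most $B$. Suppose that at least two elements of each part occur in solutions, and that its polytope has $F$ facets. Then*

$$\Psi(n_1,\dots,n_r)\ge F\qquad\text{and}\qquad\Phi(n_1,\dots,n_r)\ge F-n.$$

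*Both bounds are achieved with data of size $O(B)$, and the second with $|K|=2$.*

*Proof.* Delete the elements that occur in no solution. Subtract from each label the smallest label in its part, and call the result the weight $w_v$. The solutions are the tuples of a certain total weight $W=O(B)$. Each part has exactly one element of weight zero, and all other weights lie in $[1,W]$.

Introduce a binary variable $z_v$ for each element of positive weight. Let $P$ be the convex hull of the vectors $z$ that have at most one 1 in each part and satisfy $wz\le W$. This polytope contains the origin and all unit vectors. Its face $wz=W$ is affinely isomorphic to the polytope of the system. A face has no more facets than the polytope itself, so $P$ has at least $F$ facets. At least $F-n$ of them miss the origin.

Let $\omega_i$ be the largest weight in part $i$. Give $N_i$ a key variable with coefficient $\omega_i$, and a variable with coefficient $\omega_i-w_v$ for each $v\in V_i$ with $0<w_v<\omega_i$. Then (3) returns the weights $w$. Take $b=\sum_i\omega_i-W$, which is positive because there is more than one solution. The resulting GUBKP is affinely isomorphic to $P$, and this gives the first bound.

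For the second bound, add two singleton GUB sets with coefficient $W$, let $K$ be their union, and take $b=\sum_i\omega_i+W$. The polytope is full-dimensional: it contains three points with $z=0$, and it contains $x_K=(1,1)$ with $z$ any unit vector. The cover is admissible, with $\bar b=W$. Moreover, $\mathcal S$ consists of the supports of the binary points of $P$, and $f(\theta)=1$ for $0<\theta\le W$. The vertices of $\Gamma$ thus correspond to the facets of $P$ that miss the origin, and Proposition 2.1 applies. □

The next result forces the coefficients on a set $A$ to be proportional to prescribed values, apart from terms that vanish on all the original solutions. Its cost is nearly linear in $|A|$, and it adds no part. Encoding coefficients by repeated doubling is a familiar step in universality proofs; compare De Loera and Onn [6].

PROPOSITION 3.3. *Consider an additive system on $V$ with scalar labels $\lambda$ and solution set $\mathcal F$. Let $A\subseteq V$ be nonempty, let $p:A\to\mathbb Z$, and suppose that $|\lambda|$ and $|p|$ are bounded by an integer $B\ge2$. By adding $O(|A|\log B)$ elements to the parts, one obtains an additive system with labels of $\ell_1$-norm $O(B)$ and with solution set $\mathcal F\cup\mathcal F_0$, where the following hold.*

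(i) *The tuples in $\mathcal F_0$ contain no element of $V-A$, and $p$ extends to the new elements so that $p(J)=0$ for all $J\in\mathcal F_0$.*

(ii) *If $\delta(J)=0$ for all $J\in\mathcal F_0$, then there are reals $\theta,\alpha,\beta_1,\dots,\beta_r$ with $\sum_i\beta_i=0$ and*

$$\delta_u=\theta p(u)+\alpha\lambda(u)+\beta_i\qquad\forall\, u\in A\cap V_i,\ \ i=1,\dots,r.$$

*Proof.* The first coordinate of the new labels is still denoted by $\lambda$. Further coordinates are added as needed, and are zero on every element for which no value is specified. The *position* of an element $v$ on which $p$ is defined is $(\lambda(v),p(v))\in\mathbb Z^2$.

*Step 1: Anchors.* Add an element $o_i$ to each part $i$, at position $(rB,0)$ for $i<r$ and at $(-(r-1)rB,0)$ for $i=r$. The labels of a nonempty proper subset of these anchors sum to a nonzero multiple of $rB$, which the other elements of a tuple cannot cancel. The only new solution is therefore $\{o_1,\dots,o_r\}$. For $u\in A\cap V_i$, let $\mathbf x_u$ be the position of $u$ minus that of $o_i$. Its first coordinate is nonzero.

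*Step 2: Addition chains.* We construct a set $D\subset\mathbb Z^2$ containing $(1,0)$, $(1,1)$, and all $\mathbf x_u$, together with a list of relations $\mathbf x+\mathbf y=\mathbf z$ among members of $D$. If $\mathbf x_u=(s,t)$, write

$$\mathbf x_u=(s-t)(1,0)+t(1,1).$$

Reach positive multiples of the two base vectors by doubling and adding. Reach a negative multiple $-\mathbf x$ by the relation $(-\mathbf x)+2\mathbf x=\mathbf x$. If both displayed terms are nonzero, add them by one more relation.

This uses $O(|A|\log B)$ vectors and relations. Every vector has norm $O(B)$ and a nonzero first coordinate. Any function $\varphi:D\to\mathbb R$ that is additive on the listed relations has the form

$$\varphi(s,t)=\alpha s+\theta t,\tag{6}$$

where $\alpha=\varphi(1,0)$ and $\theta=\varphi(1,1)-\varphi(1,0)$.

*Step 3: Rods and triangles.* For each $\mathbf x\in D$, add to part 1 a *rod*, consisting of two elements at positions $0$ and $\mathbf x$. For each listed relation, add to part 1 a *triangle*, consisting of three elements at positions $0$, $\mathbf x$, and $\mathbf z$. Each rod and each triangle receives its own new label coordinate, equal to one on its elements. Labels within parts remain distinct, and no solution is created.

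*Step 4: Links.* Consider the ordered pairs $(o_i,u)$ with $u\in A\cap V_i$, and the three ordered pairs in each triangle whose position differences are $\mathbf x$, $\mathbf y$, and $\mathbf z$. We link each of these pairs to the rod having the same position difference.

Let $(u,u')$ be such a pair, lying in part $i$, and let $(v,v')$ be its rod. Write $\Lambda$ for the full labels after Step 3. Then $\Lambda(u')-\Lambda(u)=\Lambda(v')-\Lambda(v)\ne0$. Since $r\ge3$, we can choose a part $l\notin\{1,i\}$. Add two elements $g,g'$ to part $l$. Add a set $R$ having one element in each part other than $i$ and $l$, and a set $R'$ having one element in each part other than $1$ and $l$.

In the coordinates of $\Lambda$, give $g$ the label $0$ and $g'$ the label $\Lambda(u)-\Lambda(u')$. Give one element of $R$ the label $-\Lambda(u)$, one element of $R'$ the label $-\Lambda(v)$, and the remaining elements the label $0$. Extend $p$ by the same formulas, with $p$ in place of $\Lambda$.

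The link also receives $2r-5$ coordinates of its own. In these coordinates, assign the unit vectors to all but one of the $2r-4$ elements of $R\cup R'$. Choose the last vector so that $R$ and $R'$ have the same sum. Up to scaling, this is the only linear relation among the $2r-4$ vectors. Assign the negative of the common sum to both $g$ and $g'$.

Labels within parts are still distinct. Indeed, the elements of a link are nonzero in that link's coordinates, and all other elements are zero there. The elements $g$ and $g'$ differ in $\lambda$. An element of $R$ and an element of $R'$ differ in the link's coordinates if $r>3$. If $r=3$, they lie in the same part only when $i=1$, and then they differ because $\Lambda(u)\ne\Lambda(v)$.

Suppose that a solution meets a link. It contains at most one of $g,g'$. For the link's coordinates to cancel, its intersection with the link must consist of one of $g,g'$ together with exactly one of the sets $R,R'$. These are $r-1$ elements, and they determine the part and the label of the last element. The solutions meeting the link are consequently

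$$\{u,g\}\cup R,\qquad\{u',g'\}\cup R,\qquad\{v,g\}\cup R',\qquad\{v',g'\}\cup R'.\tag{7}$$

Let $\mathcal F_0$ consist of the anchor tuple and the tuples (7) for all links. Property (i) holds by construction, as do the size bounds.

Now let $\delta$ vanish on $\mathcal F_0$. By (7),

$$\delta_{u'}-\delta_u=\delta_g-\delta_{g'}=\delta_{v'}-\delta_v.$$

Define $\varphi(\mathbf x)$ as the difference of $\delta$ along the rod for $\mathbf x$. The three links of a triangle give $\varphi(\mathbf x)+\varphi(\mathbf y)=\varphi(\mathbf z)$, so (6) holds. The link of $(o_i,u)$ gives $\delta_u=\delta_{o_i}+\varphi(\mathbf x_u)$. This is the formula in (ii), with $\beta_i=\delta_{o_i}-\alpha\lambda(o_i)$. The anchor tuple gives $\sum_i\beta_i=0$. □

## 4. Covers with many simultaneously lifted facets.

To approach the bound of Proposition 2.2, we need a polyhedron with very many bases of small determinant. We obtain triangular bases from a greedy process on a grid. The process works in many random rounds, in the spirit of Rödl's method [12]. Giving each round its own coordinate direction makes the relevant events exactly independent.

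### 4.1. A covering polyhedron on a grid.

Fix positive integers $d_1,\dots,d_r$. Put $d=\sum_id_i$ and $H_0=H(d_1/d,\dots,d_r/d)$. For positive integers $k$ and $T$, let

$$U=\{(i,t,c):\ 1\le i\le r,\ \ t\in\{1,\dots,T\}^k,\ \ 1\le c\le d_i\},$$

where $(i,t,c)$ belongs to part $i$. Thus $|U|=dT^k$.

A *schedule* specifies a number $\sigma_{i\ell}\in\{1,\dots,d_i\}$ for each part $i$ and each $\ell=1,\dots,k$. With $e_\ell$ the $\ell$th unit vector, a *line of direction $\ell$* is a subset of $U$ of the form

$$\{(i,\ t+(i-1)e_\ell,\ \sigma_{i\ell}):\ i=1,\dots,r\}.$$

Lines of the same direction are disjoint. Put $\eta_\ell=(r+1)^{k-\ell}$ for $1\le\ell\le k+1$, and define

$$Q\equiv\{y\in\mathbb R^U:\ y\ge0,\ \ y(L)\ge\eta_\ell\ \text{ for each }\ell\le k\text{ and each line }L\text{ of direction }\ell\}.$$

PROPOSITION 4.1. *For every $\varepsilon>0$ there are an even $k\ge2$ and a schedule such that, for all sufficiently large $T$, the polyhedron $Q$ has at least $\exp((1-\varepsilon)H_0|U|)$ vertices.*

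*Proof.* Start with all elements unmarked, and perform rounds $\ell=1,\dots,k$. In round $\ell$, mark exactly one element on each line of direction $\ell$ that has no marked element. Call a complete sequence of choices a *run*.

*Different runs give different vertices.* Given a run, put $y_v=0$ on the elements that are never marked. Treat the others in decreasing order of their rounds. If $v$ was marked on line $L$ in round $\ell$, put

$$y_v=\eta_\ell-y(L-v).\tag{8}$$

The elements of $L-v$ are marked in later rounds or never. By induction their values lie in $[0,\eta_{\ell+1}]$, and hence

$$2\eta_{\ell+1}=\eta_\ell-(r-1)\eta_{\ell+1}\le y_v\le\eta_\ell.\tag{9}$$

A line of direction $\ell$ on which no choice was made contains an element marked in an earlier round. By (9), that element has value at least $2\eta_\ell$. Thus $y\in Q$.

The equations (8), together with $y_v=0$ for the unmarked elements, form a triangular system of $|U|$ binding constraints. Hence $y$ is a vertex. The intervals (9) are disjoint for different $\ell$ and exclude zero. So $y$ reveals which elements were marked in each round, and therefore determines the run.

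*There are many runs.* Make the choices independently, marking the element in part $i$ with probability $d_i/d$. Reveal the outcomes line by line. Given the past, the outcome on a line has entropy $H_0$ if a choice is made there, and zero otherwise. By the chain rule,

$$\ln(\text{number of runs})\ \ge\ H_0\cdot\mathbb E[\text{number of marked elements}].\tag{10}$$

To estimate the expectation, first run the process with $t$ ranging over $\mathbb Z^k$. Let $q_{ic}(\ell)$ be the probability that $(i,t,c)$ is unmarked after round $\ell$. It does not depend on $t$. Choose the schedule recursively, taking $\sigma_{i\ell}$ to be a value of $c$ that maximizes $q_{ic}(\ell-1)$.

Every line used before round $\ell$ lies in a hyperplane $t_\ell=\text{constant}$. The $r$ elements of a line of direction $\ell$ lie in different such hyperplanes, so their states before round $\ell$ are independent. A choice is therefore made on that line with probability

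$$P_\ell=\prod_{i=1}^r\max_c\,q_{ic}(\ell-1).$$

In round $\ell$, the sum $\sum_cq_{ic}$ decreases by $(d_i/d)P_\ell$. It follows that the average $\bar q_\ell=d_i^{-1}\sum_cq_{ic}(\ell)$ is the same for every $i$, and that

$$\bar q_0=1,\qquad\bar q_\ell=\bar q_{\ell-1}-\frac{P_\ell}d\le\bar q_{\ell-1}-\frac{(\bar q_{\ell-1})^r}d.\tag{11}$$

This recursion does not depend on $k$, and it forces $\bar q_\ell\to0$. Fix an even $k\ge2$ with $\bar q_k\le\varepsilon/2$.

By induction on $\ell$, the state of $(i,t,c)$ after round $\ell$ depends only on lines whose grid points differ from $t$ by at most $r-1$ in the first $\ell$ coordinates and agree with $t$ in the others. The finite and infinite processes thus have the same marking probabilities when $t\in\{r,\dots,T-r+1\}^k$. The expectation in (10) is at least

$$(1-\varepsilon/2)\,d\,(T-2r+2)^k,$$

which is at least $(1-\varepsilon)|U|$ for large $T$. □

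*Example 4.1.* Let $r=3$ and $d_1=d_2=d_3=1$. For $k=1$ the lines are disjoint triples, and $Q$ has $3^{T-2}$ vertices, or about $3^{|U|/3}$. Here (11) holds with equality, giving $\bar q_1=2/3$ and $\bar q_2=46/81$. A second direction therefore raises the count to at least $3^{(35/81-o(1))|U|}$. Further directions bring the exponent arbitrarily close to $|U|$.

### 4.2. From vertices of $Q$ to lifted facets.

The constraints $y(L)\ge\eta_\ell$ already involve all $r$ parts, so no part is free to carry their right-hand sides. We translate $Q$ so that these constraints become homogeneous. The constants then move to the bounds $y_v\ge0$, where $r-1$ parts are free.

PROPOSITION 4.2. *Fix $d_1,\dots,d_r$, an even $k\ge2$, and a schedule. For $T\ge r$, there is an additive system whose polytope has at least as many facets as $Q$ has vertices. Its parts have sizes*

$$d_iT^k+O(T^{k/2}\log T),$$

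*its labels are integers of size $O(|U|^{2r+1})$, and at least two elements of each part occur in solutions.*

*Proof. Step 1: Lines.* Impose the following equations on a tuple $\{(i,t^i,c_i):i=1,\dots,r\}$ of $U$, where $\sigma_i=(\sigma_{i1},\dots,\sigma_{ik})$ and the norm is Euclidean:

$$\begin{aligned}t^{i-1}-2t^i+t^{i+1}&=0&&(1<i<r),\\ \|t^1\|^2-2\|t^2\|^2+\|t^3\|^2-2&=0,\\ c_i-\sigma_i\cdot(t^2-t^1)&=0&&(1\le i\le r).\end{aligned}\tag{12}$$

The first equations say that $t^1,\dots,t^r$ is an arithmetic progression with some difference $\Delta$. As in Behrend's use of squared norms [3], the second then reads $2\|\Delta\|^2=2$, so $\Delta=\pm e_\ell$ for some $\ell$. Since $c_i>0$, the last equations select the plus sign and give $c_i=\sigma_{i\ell}$. The solutions of (12) are thus exactly the lines.

Each left-hand side in (12) is a sum of terms depending on single elements, where the constant $-2$ is assigned to part 1. Let $\lambda_0(v)$ be the vector of terms contributed by $v$. Within a part, this vector determines first $t$ and then $c$, so the labels are distinct.

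Put $\eta=(\eta_1,\dots,\eta_k)$, and define

$$\psi(1,t,c)=-\eta\cdot t,\qquad\psi(2,t,c)=\eta\cdot t,\qquad\psi(i,t,c)=0\quad(i\ge3).$$

Then $\psi(L)=\eta_\ell$ for every line $L$ of direction $\ell$.

Split $t=(t',t'')$ into two halves of $k/2$ coordinates. Neither $\lambda_0$ nor $\psi$ contains a product of different coordinates, so there are integer-valued decompositions

$$\lambda_0(i,t,c)=\lambda_i'(t',c)+\lambda_i''(t''),\qquad\psi(i,t,c)=\psi_i'(t')+\psi_i''(t''),$$

with all entries of size $O(T^2)$. Both $\lambda_i'$ and $\lambda_i''$ are injective, because $\lambda_0$ is injective on part $i$.

*Step 2: Bounds.* For each $i$, add $r-1$ classes of *partners for part $i$*, one class in each of the other parts:

- one class with an element for each $(t',c)$, having label $-\lambda_i'(t',c)$ and value $p=\psi_i'(t')$;
- one class with an element for each $t''$, having label $-\lambda_i''(t'')$ and value $p=\psi_i''(t'')$;
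- $r-3$ classes with one element each, having label $0$ and value $p=0$.

Introduce $r-2$ further label coordinates for this $i$. In them, give the $r-1$ classes the $r-2$ unit vectors and the negative of their sum, respectively. Labels remain distinct within parts.

A solution containing a partner for part $i$ must contain one from each of these classes. Its last element lies in part $i$ and is zero in all the new coordinates, so it belongs to $U$. By injectivity of $\lambda_0$, it is the element $(i,(t',t''),c)$ named by the partners. The solution set $\mathcal F$ therefore consists of the lines and of one tuple $J_v$ for each $v\in U$. The tuple $J_v$ consists of $v$ and $r-1$ partners, and

$$p(J_v-v)=\psi(v).\tag{13}$$

The set $A$ of all partners has size $O(T^{k/2})$.

*Step 3: Prescribing the coefficients on $A$.* Proposition 3.1 gives scalar labels $\lambda$ of size $O(|U|^rT^2)=O(|U|^{r+1})$. Apply Proposition 3.3 to $A$ and $p$. This adds $O(T^{k/2}\log T)$ elements and gives the solution set $\mathcal F\cup\mathcal F_0$. A second application of Proposition 3.1 gives scalar labels of size $O(|U|^{2r+1})$ for the same solution set. Every element $v\in U$ occurs in the solution $J_v$.

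*Step 4: Facets.* For a vertex $y$ of $Q$, define $\delta^y=y-\psi$ on $U$, and $\delta^y=p$ on all other elements. By (13) and Proposition 3.3(i),

$$\delta^y(L)=y(L)-\eta_\ell,\qquad\delta^y(J_v)=y_v,\qquad\delta^y(J)=0\quad(J\in\mathcal F_0),\tag{14}$$

where $L$ is any line of direction $\ell$. These values are nonnegative. They are not all zero, since $y\ne0$.

Let $\delta$ vanish on every solution on which $\delta^y$ vanishes. In particular it vanishes on $\mathcal F_0$, so Proposition 3.3(ii) supplies $\theta$, $\alpha$, and $\beta_1,\dots,\beta_r$. For $v\in U$ in part $i$, put

$$y'_v=\delta_v-\alpha\lambda(v)-\beta_i+\theta\psi(v).$$

The terms $\alpha\lambda(v)+\beta_i$ sum to zero over every tuple in $\mathcal F$. Consequently,

$$\delta(L)=y'(L)-\theta\eta_\ell,\qquad\delta(J_v)=y'_v.$$

Thus $y'-\theta y$ satisfies the homogeneous equation of every constraint of $Q$ that is binding at $y$. Since $y$ is a vertex, $y'=\theta y$. Hence $\delta$ agrees with $\theta\delta^y$ on all solutions, and $\delta^y$ defines a facet.

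By (14), this facet determines the constraints of $Q$ that are binding at $y$. Different vertices therefore give different facets. □

We can now prove the main result.

PROPOSITION 4.3. *Fix $r\ge3$ and positive reals $\rho_1,\dots,\rho_r$ with sum one. If $n=\sum_in_i\to\infty$ and $n_i/n\to\rho_i$ for each $i$, then*

$$\Phi(n_1,\dots,n_r)=e^{(H(\rho)+o(1))n}\qquad\text{and}\qquad\Psi(n_1,\dots,n_r)=e^{(H(\rho)+o(1))n}.$$

*The lower bounds hold with all data at most $n^{2r+2}$, and the one for $\Phi$ holds with $|K|=2$.*

*Proof.* The upper bounds follow from Proposition 2.2 and Stirling's formula.

For the lower bounds, fix $0<\varepsilon<1$. Choose positive integers $d_i$ so that $H_0\ge(1-\varepsilon)H(\rho)$ and $\rho_i\ge(1-\varepsilon)d_i/d$ for all $i$. Take $k$ and the schedule from Proposition 4.1. Let $T$ be the largest integer with $d_iT^k\le(1-\varepsilon)n_i$ for all $i$. Since $k$ is fixed,

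$$n\ge|U|\ge\big((1-\varepsilon)^2-o(1)\big)n.$$

For large $n$, part $i$ of the system in Proposition 4.2 has at most $n_i$ elements. Its polytope has at least

$$\exp\big(((1-\varepsilon)^4-o(1))H(\rho)\,n\big)$$

facets. Proposition 3.2 transfers this count to $\Psi$ and, with a loss of at most $n$, to $\Phi$ with $|K|=2$. The data have size $O(n^{2r+1})$, and so are at most $n^{2r+2}$ for large $n$. Since $\varepsilon$ is arbitrary, the result follows. □

COROLLARY 4.4. *For fixed $r\ge3$, each of the following quantities equals $(r+o(1))^n$:*

(i) *the maximum number of facets lifted from an admissible cover that has $r$ GUB sets, with at most $n$ variables in all, outside it;*

(ii) *the maximum number of facets of a full-dimensional GUBKP with $r$ GUB sets and at most $n$ variables;*

(iii) *the maximum number of facets of a 0-1 polytope in $\mathbb R^n$ each of whose vertices has exactly $r$ ones.*

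*Proof.* For the lower bounds, take $\rho_i=1/r$ in Proposition 4.3. For (iii), use the polytope of the additive system in its proof. The upper bounds in (i) and (ii) follow from Proposition 2.2, since $M\le r^n$.

For the upper bound in (iii), let the polytope have dimension $s$, and project it injectively onto $s$ coordinates. The image is a full-dimensional lattice polytope in $\{x\ge0:\sum_jx_j\le r\}$, a set of volume $r^s/s!$. A triangulation using only its vertices has at most $r^s$ simplices. Each facet of the polytope contains a facet of one of these simplices, so there are at most $(s+1)r^s$ facets. □

*Remark 4.1.* For fixed $r\ge3$, any refinement of the characterization in [13] that lists the lifted facets must, in the worst case, list $r^{n-o(n)}$ inequalities. By Proposition 2.3, a procedure that returns only integer coefficients in (1) finds at most $2^{(1-1/r)n}$ of them. These statements are asymptotic. The grid dimension grows as $\varepsilon$ decreases, and we have not determined the subexponential factor.

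## 5. A special case: Two GUB sets outside the cover.

For $r=1$, Proposition 2.2 shows that there is at most one lifted facet. For $r=2$, it allows $2^{n-o(n)}$ when the two sets have equal size. The true maximum is then $2^{n/2}$, so the hypothesis $r\ge3$ in Proposition 4.3 is necessary.

PROPOSITION 5.1. *For all positive integers $n_1,n_2$, we have $\Phi(n_1,n_2)=2^{\min\{n_1,n_2\}}$.*

*Proof.* Each row of the constraint matrix of (4) has at most one 1 in the columns of $N_1$ and at most one 1 in the columns of $N_2$. The matrix is therefore totally unimodular, and all vertices of $\Gamma$ are integral. Proposition 2.3 gives the upper bound.

For the lower bound, put $q=\min\{n_1,n_2\}$. Give each of $N_1$ and $N_2$ the coefficients $q,2q,\dots,q^2$. Let $K$ consist of $q+1$ singleton GUB sets with coefficient $q+1$, and take $b=2q^2+q+1$. The selection of all key variables stays feasible when any one of them is dropped or is replaced by another variable of its set, so the polytope is full-dimensional. The cover is admissible, with $\bar b=q+1$.

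In each of the two sets, the weights (3) are $q,2q,\dots,q^2$. A set $S$ meeting each of them at most once belongs to $\mathcal S$ exactly when $w(S)\le q(q+1)$. Also $f(\theta)=\lceil\theta/(q+1)\rceil$, so $f(sq)=\min\{s,q\}$ for $0\le s\le q+1$.

Write $\gamma_s$ and $\gamma'_s$ for the coordinates of weight $sq$ in the two sets. The constraints $\gamma_s+\gamma'_t\le s+t$ for $s+t\le q$ are implied by the singleton constraints. What remains of (4) is

$$\gamma_s\le s,\qquad\gamma'_{q+1-s}\le q+1-s,\qquad\gamma_s+\gamma'_{q+1-s}\le q\qquad(s=1,\dots,q).$$

This is a product of $q$ planar polyhedra. The $s$th factor has the two vertices $(s,\,q-s)$ and $(s-1,\,q+1-s)$. Hence $\Gamma$ has $2^q$ vertices, and Proposition 2.1 gives $2^q$ lifted facets. □
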